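# Relative entropy and catalysis without a clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** A precisely timed unitary and a correlated catalyst can bring a finite-dimensional quantum system arbitrarily close to any state of no smaller von Neumann entropy. I ask which of these states the system can be made to *stay* in, if it evolves together with the catalyst under a time-independent Hamiltonian and the catalyst must be returned exactly on infinite-time average. I show that $\rho'$ is a limit of such equilibrium states if and only if $H(\rho')-H(\rho)\ge D(\rho\|\rho')$, and I determine when it is reached exactly. The same states arise as equilibrium states in finite, initially uncorrelated environments in which no part ever changes its reduced state. Two parts always suffice, while one in general does not. I also give the complete criterion for $N$ successive equilibrations and the work they can extract. For finite classical systems, the construction shows that the Shiraishi–Saito bound is the only restriction on approximate thermal relaxation with a correlated catalyst.

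---

A catalyst is an auxiliary system that takes part in a process and is handed back in the state in which it was borrowed [1, 2]. If it may end up correlated with the system of interest, the many constraints on single-shot state transitions often reduce to one entropic inequality [3, 4]. The simplest instance concerns closed systems. Boes *et al.* conjectured [5], and Wilming proved [6], that a unitary on system and catalyst can take $\rho$ arbitrarily close to $\rho'$ if and only if the von Neumann entropy does not decrease. The exact version was settled in Ref. [7].

Applying a unitary requires switching a Hamiltonian off at the right moment. The small example of Refs. [5, 6] shows what happens if nobody does so. There $\rho=\mathrm{diag}(\frac12,\frac12,0)$, the catalyst is $\sigma=\mathrm{diag}(\frac23,\frac13)$, and the unitary $U$ exchanges $|2,1\rangle\leftrightarrow|1,2\rangle$ and $|3,1\rangle\leftrightarrow|2,2\rangle$. The result is $\rho'=\mathrm{diag}(\frac23,\frac16,\frac16)$. Since $U$ is Hermitian, we may use it as the Hamiltonian. The catalyst then remains in $\sigma$ at *all* times, while the system follows $\cos^2(t)\rho+\sin^2(t)\rho'$. It reaches the target and immediately leaves again. Could a larger catalyst hold it there? More generally, to which states can a catalyst make a system equilibrate?

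This paper answers the question completely. The entropy increase has to be at least the relative entropy between the initial and the final state, and up to arbitrarily small errors on the system there is no other condition. In the example the two numbers are $0.17$ and $0.41$, so no catalyst can hold the system at $\rho'$.

Earlier work has treated catalysis at specially chosen interaction times [8], the cost of the clock that controls an operation [9], robustness against errors in the input [10] and repeated use of a fixed interaction [11]. Relative entropy is also a familiar *lower bound* on dissipation. Shiraishi and Saito proved such a bound for classical thermal relaxation [12] (see Ref. [13] for open quantum systems), and stepwise equilibration has long been studied in similar terms [14–16]. The necessity of our condition is a short argument of this kind. The main contribution here is the converse, which to my knowledge has not been considered. It does not follow from the known catalytic theorems [3–7, 17], whose protocols use timed operations or sequences of operations of unrestricted length.

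*Setting and main result.* All Hilbert spaces are finite-dimensional, the system $S$ has dimension $d$, and logarithms are natural. We write $H(\rho)=-\mathrm{Tr}[\rho\log\rho]$ and $D(\rho\|\rho')=\mathrm{Tr}[\rho(\log\rho-\log\rho')]$, which is infinite unless $\mathrm{supp}\,\rho\subseteq\mathrm{supp}\,\rho'$. As usual [18], the equilibrium state under a Hamiltonian $\mathsf H$ with eigenprojectors $P_b$ is the time average
$$
\mathcal T_{\mathsf H}[\omega]=\lim_{T\to\infty}\frac1T\int_0^T e^{-i\mathsf Ht}\omega\, e^{i\mathsf Ht}\,dt=\sum_bP_b\,\omega P_b .
$$
It also describes the outcome of an interaction of long and uncontrolled duration. We allow $N$ such interactions in a row.

**Definition 1** (Catalytic equilibration). We write $\rho\rightsquigarrow_N\rho'$ if there are a state $\sigma$ on a system $C$ and Hamiltonians $\mathsf H_1,\dots,\mathsf H_N$ on $SC$ such that
$$
\mathcal T_{\mathsf H_N}\circ\dots\circ\mathcal T_{\mathsf H_1}[\rho\otimes\sigma]
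$$
has marginal $\rho'$ on $S$ and marginal $\sigma$ on $C$. We say that $\rho\rightsquigarrow_N\rho'$ holds *approximately* if $\rho'$ is a limit of states $\rho''$ with $\rho\rightsquigarrow_N\rho''$.

The catalyst is returned exactly in both cases. As in Ref. [6], the catalyst and the interactions are arbitrary and may depend on the transition. Define
$$
\Sigma_N(\rho,\rho')=\min\Big\{\sum_{j=1}^N D(\rho_{j-1}\|\rho_j)\;:\;\rho_0=\rho,\ \rho_N=\rho'\Big\},
$$
where the minimum runs over chains of states on $S$. In particular $\Sigma_1(\rho,\rho')=D(\rho\|\rho')$.

**Theorem 2** (Catalytic equilibration characterizes relative entropy). *For all states $\rho,\rho'$ and all $N\ge1$:*

*(a) $\rho\rightsquigarrow_N\rho'$ holds approximately if and only if*
$$
H(\rho')-H(\rho)\ \ge\ \Sigma_N(\rho,\rho'). \tag{1}
$$

*(b) $\rho\rightsquigarrow_N\rho'$ holds exactly if and only if (1) is strict or the transition is possible in $N$ steps without a catalyst.*

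For $N=1$, condition (1) reads
$$
\mathrm{Tr}[(\rho-\rho')\log\rho']\ge0 . \tag{2}
$$
The left side is the derivative of the concave function $s\mapsto H((1-s)\rho+s\rho')$ at $s=1$. A timed unitary thus only requires the entropy to be no lower at the end, whereas equilibration requires it to be non-decreasing *along the whole straight line* from $\rho$ to $\rho'$.

Definition 1 returns the catalyst only on average. The same transitions arise if we impose a condition at every instant of a purely unitary evolution.

**Definition 3** (Frozen environment). Let $\rho\otimes\sigma_1\otimes\dots\otimes\sigma_k$ evolve under a time-independent Hamiltonian on $SC_1\cdots C_k$, and let $\rho(t)$ be the reduced state of $S$. The environment is *frozen* if the reduced state of each $C_i$ equals $\sigma_i$ at all times.

As in Ref. [19], the parts may become correlated with each other.

**Theorem 4** (Equilibration in a frozen environment). *The following are equivalent:*

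*i) $\rho\rightsquigarrow_1\rho'$.*

*ii) There is a frozen environment for which the time average of $\rho(t)$ is $\rho'$.*

*If they hold, then for any $\epsilon>0$ and $0<t_0<t_1$ one can take $k=2$ and*
$$
\rho(t)=\rho'+a(t)(\rho-\rho'),
$$
*where $|a(t)|$ is at most $\epsilon$ on $[t_0,t_1]$ and on time average. For $d=3$ there are pairs satisfying i) for which ii) with $k=1$ fails even approximately.*

We discuss two thermodynamic consequences before turning to the proofs. For fixed $\rho$, put
$$
G_N(\rho')=H(\rho')-H(\rho)-\Sigma_N(\rho,\rho').
$$
Relative entropy is jointly convex and lower semicontinuous, so $G_N$ is concave and upper semicontinuous. Unless $\rho$ is the maximally mixed state $\tau=\mathbb 1/d$, the function $G_N$ is positive at $\hat\rho=(\rho+\tau)/2$, because
$$
G_N(\hat\rho)\ge G_1(\hat\rho)=\mathrm{Tr}[(\hat\rho-\tau)\log\hat\rho]=D(\hat\rho\|\tau)+D(\tau\|\hat\rho)>0. \tag{3}
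$$

*Analogy with heat baths.* Every chain from $\rho$ to $\rho'$ satisfies
$$
H(\rho')-H(\rho)-\sum_{j}D(\rho_{j-1}\|\rho_j)=\sum_j\mathrm{Tr}[(\rho_{j-1}-\rho_j)\log\rho_j]. \tag{4}
$$
Suppose that $\rho_j$ is produced by thermalization with an ideal bath at inverse temperature $\beta_j$. The $j$th term on the right is then $\beta_jQ_j$, where $Q_j$ is the heat absorbed by $S$. Theorem 2 therefore says that one catalyst can replace $N$ ideal baths, to any accuracy, whenever these baths would together gain no entropy.

In particular, let $\gamma_\beta\propto e^{-\beta\mathsf H_S}$ be a Gibbs state of a system Hamiltonian $\mathsf H_S$ with $\beta>0$. By (2), $\rho\rightsquigarrow_1\gamma_\beta$ holds approximately if and only if
$$
\mathrm{Tr}[\rho\,\mathsf H_S]\le\mathrm{Tr}[\gamma_\beta\mathsf H_S].
$$
A frozen environment can thermalize a system by heating it, with the energy drawn from the coupling, but never by cooling it. The only property of the initial state that matters is its mean energy.

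The entropy criterion of Ref. [6] reappears as the quasi-static limit. We show in Appendix C that
$$
\frac{\theta(\rho,\rho')^2}{N}\le\Sigma_N(\rho,\rho')\le\frac{D(\rho\|\rho')+D(\rho'\|\rho)}{N}, \tag{5}
$$
where $\theta(\rho,\rho')=\arccos\|\sqrt\rho\sqrt{\rho'}\|_1$. Any transition between full-rank states with $\Delta H=H(\rho')-H(\rho)>0$ is thus possible exactly in finitely many steps, and at least $\theta^2/\Delta H$ steps are needed.

*Work extraction without a clock.* Suppose that the Hamiltonian of $SC$ is non-interacting, with system part $\mathsf H_S$, before and after the process. Since $C$ is returned, the supremum of the average work gained from switching the Hamiltonians is
$$
W_N(\rho)=\sup_{\rho\rightsquigarrow_N\rho'}\mathrm{Tr}[(\rho-\rho')\mathsf H_S].
$$

**Corollary 5.**
$$
W_N(\rho)=\inf_{\beta>0}\frac{D(\rho\|\gamma_\beta)-\Sigma_{N+1}(\rho,\gamma_\beta)}{\beta}.
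$$

*Proof.* For $\rho=\tau$ both sides vanish, since the numerator is non-negative and $O(\beta^2)$ as $\beta\to0$. Otherwise Theorem 2(a) makes $W_N$ the maximum of a linear function under the concave constraint $G_N\ge0$, which is strictly feasible by (3). Lagrange duality gives
$$
W_N=\inf_{\beta>0}\ \sup_{\rho'}\big\{\mathrm{Tr}[(\rho-\rho')\mathsf H_S]+G_N(\rho')/\beta\big\}.
$$
The multiplier $1/\beta=0$ can be omitted because the dual function is finite and convex. The expression in braces equals $[D(\rho\|\gamma_\beta)-\Sigma_N(\rho,\rho')-D(\rho'\|\gamma_\beta)]/\beta$, and optimizing over $\rho'$ produces $\Sigma_{N+1}$. ∎

If $H(\gamma_\beta)=H(\rho)$ for some $0<\beta<\infty$, timed catalysis extracts the work $D(\rho\|\gamma_\beta)/\beta$ [6]. By Corollary 5 and (5), $N$ equilibrations fall short of this by at least $\theta(\rho,\gamma_\beta)^2/(\beta(N+1))$, however large the catalyst is.

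*Proof of Theorem 2.* We start with two elementary facts. Given non-zero orthogonal projectors $\Pi_b$ that sum to the identity, the associated *coarse-graining* is
$$
\mathcal G[\omega]=\sum_b\mathrm{Tr}[\Pi_b\omega]\,\frac{\Pi_b}{\mathrm{Tr}\,\Pi_b}.
$$

**Lemma 6** (Time averages and coarse-graining).

*(a) If $\omega'=\mathcal T_{\mathsf H}[\omega]$, then $\mathrm{Tr}[\omega f(\omega')]=\mathrm{Tr}[\omega'f(\omega')]$ for every real function $f$. In particular $H(\omega')-H(\omega)=D(\omega\|\omega')$.*

*(b) For every coarse-graining $\mathcal G$ and every state $\omega$ there is a Hamiltonian with $\mathcal T_{\mathsf H}[\omega]=\mathcal G[\omega]$.*

*Proof.* (a) The map $\mathcal T_{\mathsf H}$ is self-adjoint and fixes $f(\omega')$. Taking for $f$ the indicator function of $\{0\}$ gives $\mathrm{supp}\,\omega\subseteq\mathrm{supp}\,\omega'$. Taking the logarithm on the support then gives the entropy formula.

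(b) In the range of each $\Pi_b$, take the Fourier transform of an eigenbasis of $\Pi_b\omega\Pi_b$. In this basis all diagonal entries of $\omega$ within the block are equal. Let $\mathsf H$ be non-degenerate with these eigenvectors. ∎

We first prove necessity. Let $\rho\rightsquigarrow_N\rho'$, let $\omega_j$ be the joint state after step $j$, and let $\rho_j$ be its marginal on $S$. The marginals of $\omega_N$ give
$$
D(\omega_N\|\rho'\otimes\sigma)=H(\rho')+H(\sigma)-H(\omega_N). \tag{6}
$$
With $H(\omega_0)=H(\rho)+H(\sigma)$, Lemma 6(a) and data processing, we obtain
$$
\begin{aligned}
H(\rho')-H(\rho)&=D(\omega_N\|\rho'\otimes\sigma)+\sum_jD(\omega_{j-1}\|\omega_j)\\
&\ge\sum_jD(\rho_{j-1}\|\rho_j)\ \ge\ \Sigma_N(\rho,\rho').
\end{aligned} \tag{7}
$$
This is (1), and it passes to limits because $G_N$ is upper semicontinuous.

Suppose now that an exact transition satisfies (1) with equality. Then (7) forces $\omega_N=\rho_N\otimes\sigma$ and $D(\omega_{j-1}\|\omega_j)=D(\rho_{j-1}\|\rho_j)<\infty$ for all $j$. If $\omega_j=\rho_j\otimes\sigma$, the identity
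$$
D(\omega_{j-1}\|\rho_j\otimes\sigma)=D(\rho_{j-1}\|\rho_j)+D(\omega_{j-1}\|\rho_{j-1}\otimes\sigma)
$$
yields $\omega_{j-1}=\rho_{j-1}\otimes\sigma$. Hence all $\omega_j$ have this product form. Lemma 6(a) with $f(u)=u^s$ now gives $\mathrm{Tr}[\rho_{j-1}\rho_j^s]=\mathrm{Tr}[\rho_j^{1+s}]$ for all $s>0$. The functions $s\mapsto\mu^s$ with distinct $\mu>0$ are linearly independent. So $\rho_{j-1}$ and $\rho_j$ give the same weight to each eigenspace of $\rho_j$, including the kernel by normalization. Thus $\rho_j$ is a coarse-graining of $\rho_{j-1}$, and by Lemma 6(b) no catalyst is needed. This proves both "only if" statements.

For sufficiency we use a ladder whose degeneracy grows exponentially with height, as in the usual model of a heat bath [20]. Ladders also serve as reusable resources in Refs. [21, 22]. Under repeated use, the height performs a random walk, and strict inequality in (1) will mean that this walk drifts downwards. We join the bottom of the ladder to the top in a single block. Since the top is far larger, equilibration within this block lifts the walker back up. The resulting circulation has a stationary state, which is our catalyst.

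**Lemma 7** (Basic lemma). *Let $\lambda>1$ be rational and let $K_1,\dots,K_N$ be Hermitian operators on $S$ with integer eigenvalues. Put $\rho_0=\rho$ and $\rho_j=\lambda^{-K_j}/Z_j$ with $Z_j=\mathrm{Tr}\,\lambda^{-K_j}$. If*
$$
v:=\sum_{j=1}^N\mathrm{Tr}[(\rho_{j-1}-\rho_j)K_j]<0,
$$
*then $\rho\rightsquigarrow_N\rho_N$ holds approximately.*

*Proof.* Write $K_j=\sum_xk_j(x)\phi_{j,x}$ with rank-one eigenprojectors $\phi_{j,x}$, and put $p_j(x)=\lambda^{-k_j(x)}/Z_j$. After adding constants to the $K_j$, we have $0\le k_j(x)\le\kappa$ for an integer $\kappa\ge1$. Let $w=N\kappa$ and let $L\ge3w$ be an integer.

*Step 1: The ladder.* Let $C=\bigoplus_{\ell=0}^LC_\ell$ with $\dim C_\ell=g\lambda^\ell$, where $g$ is chosen to make all these numbers integers. Let $\tau_\ell$ be the maximally mixed state on $C_\ell$, and let $\hat\ell$ be the operator equal to $\ell$ on $C_\ell$. Denote by $\Pi_{j,m}$ the eigenprojector of $K_j\otimes\mathbb 1+\mathbb 1\otimes\hat\ell$ with eigenvalue $m$. For $\kappa\le m\le L$ we have $\mathrm{Tr}\,\Pi_{j,m}=g\lambda^mZ_j$ and
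$$
\frac{\Pi_{j,m}}{\mathrm{Tr}\,\Pi_{j,m}}=\sum_xp_j(x)\,\phi_{j,x}\otimes\tau_{m-k_j(x)}. \tag{8}
$$
The marginal of this state on $S$ is $\rho_j$.

For $j<N$, let $\mathcal G_j$ be the coarse-graining over all non-zero $\Pi_{j,m}$. By (8), for every state $\eta$ on $S$ and $\kappa\le\ell\le L-\kappa$,
$$
\mathcal G_j[\eta\otimes\tau_\ell]=\sum_{y,x}\mathrm{Tr}[\phi_{j,y}\eta]\,p_j(x)\;\phi_{j,x}\otimes\tau_{\ell+k_j(y)-k_j(x)}. \tag{9}
$$
Let $\mathcal G_N$ be the coarse-graining over the projectors $\Pi_m:=\Pi_{N,m}$ with $m\in I:=\{w,\dots,L-w\}$, together with the single remaining block $\Pi_*=\mathbb 1-\sum_{m\in I}\Pi_m$.

*Step 2: The catalyst.* For $b\in I\cup\{*\}$ put $\sigma_b=\mathrm{Tr}_S[\Pi_b]/\mathrm{Tr}\,\Pi_b$. The numbers
$$
P(b\to b')=\mathrm{Tr}\big[\Pi_{b'}\,\mathcal G_{N-1}\circ\dots\circ\mathcal G_1[\rho\otimes\sigma_b]\big]
$$
define a finite Markov chain. Let $\pi$ be a stationary distribution and set $\sigma=\sum_b\pi_b\sigma_b$. Then
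$$
\mathcal G_N\circ\dots\circ\mathcal G_1[\rho\otimes\sigma]=\sum_b\pi_b\frac{\Pi_b}{\mathrm{Tr}\,\Pi_b}.
$$
The marginal on $C$ is exactly $\sigma$. By (8), the marginal $\rho''$ on $S$ satisfies $\|\rho''-\rho_N\|_1\le2\pi_*$. Applying Lemma 6(b) to each step in turn gives $\rho\rightsquigarrow_N\rho''$. It remains to show that $\pi_*\to0$ as $L\to\infty$.

*Step 3: The drift.* Let $m_+=L-w+1$, and define $\sigma_{m_+}$ from $\Pi_{N,m_+}$ in the same way as above. For $m\in I\cup\{m_+\}$, Eq. (8) gives
$$
\sigma_m=\sum_{x_0}p_N(x_0)\,\tau_{m-k_N(x_0)}.
$$
Each application of (9) changes the level by at most $\kappa$. Starting from $\rho\otimes\sigma_m$, the inputs of $\mathcal G_1,\dots,\mathcal G_{N-1}$ therefore have levels in $[m-(N-1)\kappa,\,m+(N-2)\kappa]\subseteq[\kappa,L-\kappa]$, so (9) applies throughout. Afterwards, $K_N\otimes\mathbb 1+\mathbb 1\otimes\hat\ell$ is distributed as $m+\xi$, where
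$$
\xi=-k_N(x_0)+\sum_{j=1}^{N-1}\big(k_j(y_j)-k_j(x_j)\big)+k_N(y_N).
$$
Here $x_0\sim p_N$ and the $x_j\sim p_j$ are independent. The label $y_1$ has probability $\mathrm{Tr}[\phi_{1,y_1}\rho]$, and for $j\ge2$ the label $y_j$ has conditional probability $\mathrm{Tr}[\phi_{j,y_j}\phi_{j-1,x_{j-1}}]$. The law of $\xi$ depends on neither $m$ nor $L$, and
$$
|\xi|\le w,\qquad \mathbb E[\xi]=v<0 .
$$
In particular, $P(m\to m')=\Pr[\xi=m'-m]$ for $m,m'\in I$.

*Step 4: Visits to the remaining block are rare.* We have $\Pi_*\ge\Pi_{N,m_+}$ and $\mathrm{Tr}\,\Pi_*\le dg\lambda^{L+1}/(\lambda-1)$. Hence $\sigma_*\ge c_1\sigma_{m_+}$ with $c_1=Z_N(\lambda-1)\lambda^{-w}/d$, and so
$$
P(*\to m')\ge c_1\Pr[\xi=m'-m_+]\qquad(m'\in I).
$$
For independent copies $\xi_1,\xi_2,\dots$ of $\xi$, let $c_2$ be the probability that $\xi_1+\dots+\xi_n\le-1$ for all $n\ge1$. By the law of large numbers the partial sums tend to $-\infty$, so almost surely they attain their maximum for a last time. Each possible value of this time has probability at most $c_2$, which shows that $c_2>0$. Neither $c_1$ nor $c_2$ depends on $L$.

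On the event defining $c_2$, the walk started at $m_+$ spends its first $r=\lfloor(L-2w+1)/w\rfloor$ steps in $I$. Thus the chain started at $*$ spends its next $r$ steps in $I$ with probability at least $c_1c_2$. Now run the stationary chain at times $0,\dots,r$. For each $n=0,\dots,r-1$, the event that its last visit to $*$ occurs at time $n$ has probability at least $\pi_*c_1c_2$. These events are disjoint, so
$$
\pi_*\le\frac1{r\,c_1c_2}=O(1/L).\qquad∎
$$

To remove the error on $S$ we use convexity, following an idea of Ref. [7].

**Lemma 8** (Convexity). *The set $\{\rho':\rho\rightsquigarrow_N\rho'\}$ is convex.*

*Proof.* Given two protocols, use the catalyst $q\sigma^{(1)}\oplus(1-q)\sigma^{(2)}$ on $C^{(1)}\oplus C^{(2)}$ and the Hamiltonians $\mathsf H_j^{(1)}\oplus\mathsf H_j^{(2)}$. The two blocks evolve separately. ∎

We can now finish the proof of Theorem 2. Assume that (1) is strict and take an optimal chain. Its relative entropies are finite, so all its states are supported in $\mathrm{supp}\,\rho'$. We restrict $S$ to this subspace and extend the Hamiltonians by zero at the end. Replace $\rho_j$ by $(1-s)\rho_j+s\rho'$ for $1\le j<N$. By joint convexity the new chain costs at most $(1-s)\Sigma_N+sD(\rho\|\rho')$. For small $s>0$ we obtain a chain in which $\rho_1,\dots,\rho_N$ have full rank and (4) is positive. By continuity, (4) stays positive if the endpoint is replaced by any state $\tilde\rho$ in a small neighbourhood of $\rho'$.

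For such a chain, put $K_j=\lfloor-\log\rho_j/\log\lambda\rfloor$, so that $\rho_j\le\lambda^{-K_j}\le\lambda\rho_j$. As $\lambda\downarrow1$ through the rationals, the states $\lambda^{-K_j}/Z_j$ converge to $\rho_j$. For these rounded states the expression (4) equals $-v\log\lambda$, so $v<0$ once $\lambda$ is close enough to $1$. By Lemma 7, every $\tilde\rho$ near $\rho'$ lies in the closure of the reachable set. In finite dimension a convex set and its closure have the same interior, so Lemma 8 gives $\rho\rightsquigarrow_N\rho'$. This proves (b).

Finally, assume only (1). If $\rho=\tau$, then $\rho'=\tau$ and nothing needs to be done. Otherwise (3) and concavity give $G_N((1-s)\rho'+s\hat\rho)>0$ for $0<s\le1$. These states are reachable by (b) and converge to $\rho'$ as $s\to0$. This proves (a). ∎

The bound (1) is not an artefact of waiting infinitely long. If an interaction is stopped at an exponentially distributed time with rate $\Gamma$, input and output are related by $\omega=\omega'+i[\mathsf H,\omega']/\Gamma$. Then Lemma 6(a), and hence (7), still holds.

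*Proof of Theorem 4.* Assume ii) and put $\sigma=\sigma_1\otimes\dots\otimes\sigma_k$. Since $\log\sigma$ is a sum of single-party terms, the time-averaged joint state still satisfies (6). The necessity argument above used the return of the catalyst only through (6). So either (1) is strict for $N=1$ or no catalyst is needed, and i) follows from Theorem 2(b).

Assume i), with catalyst $\sigma$ and a Hamiltonian $\mathsf H$ with eigenprojectors $P_1,\dots,P_B$. We assign the eigenvalues at random, a device known from the study of typical relaxation [23], and store the assignment in a second system $R$. Fix $n\ge\max\{B,2\}$. Let $R$ be maximally mixed, with a basis $|e\rangle$ labelled by the injections $e:\{1,\dots,B\}\to\{1,\dots,n\}$. With $\nu=\pi/t_1$, define
$$
\hat{\mathsf H}=\nu\sum_{e}\sum_be(b)\,P_b\otimes|e\rangle\langle e| .
$$
The state of $R$ is constant in time. For $b\ne b'$ the pair $(e(b),e(b'))$ is uniformly distributed over pairs of distinct values. Every off-diagonal block $P_b(\rho\otimes\sigma)P_{b'}$ is therefore multiplied by the same factor
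$$
a(t)=\frac{1}{n(n-1)}\sum_{u\ne u'}e^{-i\nu(u-u')t}=\frac1{n(n-1)}\left(\frac{\sin^2(n\nu t/2)}{\sin^2(\nu t/2)}-n\right).
$$
The state of $SC$ at time $t$ is thus
$$
a(t)\,\rho\otimes\sigma+(1-a(t))\,\mathcal T_{\mathsf H}[\rho\otimes\sigma].
$$
Its marginal on $C$ is $\sigma$ at all times, and $\rho(t)$ has the stated form. The function $a$ has time average zero and is bounded below by $-1/(n-1)$, so the time average of $|a|$ is at most $2/(n-1)$. It also tends to zero uniformly on $[t_0,t_1]$ as $n\to\infty$. The statement about $k=1$ is proved in Appendix A. ∎

*The classical case.* For probability vectors on finite sets, the role of Hamiltonian evolution is played by the powers of a permutation, and the time average spreads probability uniformly over each cycle. There is also a version at finite temperature. Let $\gamma$ be a strictly positive Gibbs distribution on $S$. We say that $p$ *relaxes catalytically* to $p'$ if there are

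- a finite system $C$ with a strictly positive Gibbs distribution $\gamma_C$ and a state $q$,
- a time-independent rate matrix $\mathsf L$ on $SC$ obeying detailed balance with respect to $\gamma\otimes\gamma_C$, and
- a time $t\ge0$,

such that $e^{t\mathsf L}(p\otimes q)$ has marginals $p'$ and $q$.

**Theorem 9.** *(a) Theorem 2 holds for probability vectors and permutations, with Shannon entropy and Kullback–Leibler divergence.*

*(b) A distribution $p'$ is a limit of distributions to which $p$ relaxes catalytically if and only if*
$$
D(p\|\gamma)-D(p'\|\gamma)\ge D(p\|p'). \tag{10}
$$
*In that case the catalysts can be chosen to have constant marginals during the entire relaxation.*

Inequality (10) is the Shiraishi–Saito bound [12]. Without a catalyst it is far from sufficient, since Markovian thermal processes also obey continuous thermomajorization [24]. Part (b) shows that a correlated catalyst removes every such additional constraint and leaves (10) intact. The proof is given in Appendix B.

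*Conclusion and open problems.* Entropy decides which states a catalyst can take a system to at a chosen moment. For the system to remain there, the entropy has to increase by at least $D(\rho\|\rho')$, and this is sufficient up to arbitrarily small errors. Relative entropy is in this sense the exact single-shot price of giving up the clock.

Three questions remain open. The first is to characterize the equilibrium states available with a single frozen catalyst, for which Proposition 10 below gives an additional necessary condition. The second is to extend Theorem 9(b) to quantum states with coherence between energy levels. The third is to find out how much of the reachable set survives if the Hamiltonians have to be local, since those constructed here are not.

## Appendix A: A single frozen catalyst

**Proposition 10.** *Let $\rho$ have full rank, and let $\rho\otimes\sigma$ evolve under a time-independent Hamiltonian. If the reduced state of $C$ is constant on some open time interval, then for all $t$*
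$$
\rho(t)\ge\frac{\rho}{\mathrm{Tr}[\rho^{-1}]}.
$$

*Proof.* We use a weighted form of the Pimsner–Popa inequality [25]: every state $\omega$ with $\mathrm{Tr}_S\,\omega=\sigma$ satisfies
$$
\omega\le\mathrm{Tr}[\rho^{-1}]\,\rho\otimes\sigma. \tag{A1}
$$
To see this, write $\rho=\sum_xp_x|x\rangle\langle x|$ and take any vector $\psi=\sum_x|x\rangle\otimes\psi_x$. The triangle inequality, the bound $\langle x|\omega|x\rangle\le\sigma$ and the Cauchy–Schwarz inequality give
$$
\|\omega^{1/2}\psi\|\le\sum_x\langle\psi_x|\sigma|\psi_x\rangle^{1/2}\le\Big(\sum_xp_x^{-1}\Big)^{1/2}\langle\psi|\rho\otimes\sigma|\psi\rangle^{1/2}.
$$

The joint state $\omega(t)$ is analytic in $t$, so its marginal on $C$ equals $\sigma$ for all real $t$, including negative ones. Apply (A1) to $\omega(-t)$ and conjugate with $e^{-i\mathsf Ht}$. This yields $\omega(0)\le\mathrm{Tr}[\rho^{-1}]\,\omega(t)$. Tracing out $C$ gives the claim. ∎

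Now take
$$
\rho=\mathrm{diag}(0.9,\ 0.09,\ 0.01),\qquad\rho'=\mathrm{diag}(0.7,\ 0.29995,\ 0.00005).
$$
Here $\mathrm{Tr}[(\rho-\rho')\log\rho']>0.08$, so $\rho\rightsquigarrow_1\rho'$ by Theorem 2(b). On the other hand, $\mathrm{Tr}[\rho^{-1}]<113$. With one frozen catalyst, the third diagonal entry of $\rho(t)$ therefore always exceeds $8\times10^{-5}$, and its time average cannot approach $5\times10^{-5}$. This completes the proof of Theorem 4.

The obstruction comes from the time independence of the Hamiltonian. With external driving, every catalytic unitary can be implemented while its catalyst stays frozen.

**Proposition 11.** *For all states $\rho$ and $\sigma$, the set of unitaries $U$ with $\mathrm{Tr}_S[U(\rho\otimes\sigma)U^\dagger]=\sigma$ is path connected. In particular, each of them is joined to the identity within this set.*

*Proof.* For a Hamiltonian action of a compact connected Lie group on a compact connected symplectic manifold, every fibre of the moment map is connected [26]. The unitary orbit of $\rho\otimes\sigma$ is such a manifold, and $\mathrm{Tr}_S$ is the moment map for conjugation by unitaries on $C$. So the states in the orbit with marginal $\sigma$ form a connected set. The map $U\mapsto U(\rho\otimes\sigma)U^\dagger$ is a fibre bundle whose fibre is a product of unitary groups, hence connected. The set in the statement is therefore connected. Being real algebraic, it is also path connected. ∎

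## Appendix B: The classical results

*Proof of Theorem 9(a).* The time average of a permutation is the coarse-graining over its cycles. This map is self-adjoint and fixes every function of its output, which gives Lemma 6(a). Every partition is the cycle partition of some permutation, which gives Lemma 6(b). For a chain of probability vectors, all operators $K_j$ and $\Pi_b$ in Lemma 7 are diagonal in the product basis, so the $\mathcal G_j$ are coarse-grainings over partitions. Direct sums of permutations give Lemma 8. The rest of the proof of Theorem 2 applies unchanged within the probability simplex. ∎

*Proof of Theorem 9(b).* The result of Ref. [12] is the following. If a time-independent rate matrix $\mathsf L$ obeys detailed balance with respect to a distribution $\mu$, then $P_t=e^{t\mathsf L}P_0$ satisfies
$$
D(P_0\|\mu)-D(P_t\|\mu)\ge D(P_0\|P_t).
$$
Take $P_0=p\otimes q$ and $\mu=\gamma\otimes\gamma_C$, and suppose that $P_t$ has marginals $p'$ and $q$. Then $D(P_t\|\mu)\ge D(p'\|\gamma)+D(q\|\gamma_C)$ and $D(P_0\|P_t)\ge D(p\|p')$, which gives (10). By lower semicontinuity, (10) passes to limits.

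For the converse, consider the concave function
$$
G(p')=D(p\|\gamma)-D(p'\|\gamma)-D(p\|p')=\sum_x\big(p(x)-p'(x)\big)\log\frac{p'(x)}{\gamma(x)} .
$$
If $p=\gamma$, then (10) forces $p'=\gamma$. Otherwise $G$ is positive at the full-support distribution $(p+\gamma)/2$, as in (3). By mixing with this distribution and then rounding, we can approximate any $p'$ satisfying (10) by distributions
$$
p_1(x)=\gamma(x)\lambda^{-k(x)}/Z,\qquad G(p_1)>0,
$$
with $\lambda>1$ and integers $0\le k(x)\le\kappa$. For these, $v=\sum_x(p(x)-p_1(x))k(x)=-G(p_1)/\log\lambda$ is negative.

Let $C=\{0,\dots,L\}$ with $\gamma_C(\ell)\propto\lambda^\ell$. Use the blocks of Lemma 7 for $N=1$, namely the sets $\{(x,\ell):k(x)+\ell=m\}$ for $\kappa\le m\le L-\kappa$ and the remaining block $*$. Let $\mathcal G$ keep the total probability of each block and redistribute it within the block in proportion to $\gamma\otimes\gamma_C$.

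On the set with label $m$, for any $\kappa\le m\le L$, this conditional distribution gives probability $p_1(x)$ to the point $(x,m-k(x))$. This is Eq. (8). The set with label $m_+=L-\kappa+1$ carries at least the fraction $c_1=Z(\lambda-1)\lambda^{-\kappa}$ of the Gibbs weight of $*$. Steps 2–4 of Lemma 7 use only these two facts and $v<0$. They provide a distribution $q$ such that $\mathcal G(p\otimes q)$ has marginal $q$ on $C$ and a marginal within $O(1/L)$ of $p_1$ on $S$.

The rate matrix $\mathsf L=\mathcal G-\mathbb 1$ obeys detailed balance with respect to $\gamma\otimes\gamma_C$. Since $\mathcal G^2=\mathcal G$,
$$
e^{t\mathsf L}(p\otimes q)=e^{-t}\,p\otimes q+(1-e^{-t})\,\mathcal G(p\otimes q).
$$
The marginal on $C$ is $q$ at all times. Taking $t$ and $L$ large completes the proof. ∎

## Appendix C: Number of steps

We prove (5). The standard bound $D(\rho\|\rho')\ge-2\log\|\sqrt\rho\sqrt{\rho'}\|_1$, together with $\cos\theta\le e^{-\theta^2/2}$ on $[0,\pi/2]$, gives $D(\rho\|\rho')\ge\theta(\rho,\rho')^2$. The Bures angle $\theta$ is a metric, so every chain satisfies
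$$
\sum_jD(\rho_{j-1}\|\rho_j)\ge\frac1N\Big(\sum_j\theta(\rho_{j-1},\rho_j)\Big)^2\ge\frac{\theta(\rho,\rho')^2}{N}.
$$

For the upper bound we may assume that $\rho$ and $\rho'$ have the same support, since the bound is infinite otherwise. Take $\rho_j=\rho+\frac jN(\rho'-\rho)$. Then
$$
D(\rho_{j-1}\|\rho_j)\le D(\rho_{j-1}\|\rho_j)+D(\rho_j\|\rho_{j-1})=\frac1N\mathrm{Tr}\big[(\rho'-\rho)(\log\rho_j-\log\rho_{j-1})\big].
$$
The sum over $j$ telescopes to $[D(\rho\|\rho')+D(\rho'\|\rho)]/N$. ∎
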